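# The Exact Regret Frontier of the Newsvendor Pricing Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Newsvendor pricing game, a supplier posts a wholesale price and a retailer replies with a retail price and an order, while both learn a linear demand curve. Liu and Rong (2024) state a Stackelberg regret of $O(\sqrt{T\log T})$ for the supplier, with a linear regret bound for the retailer. We give an optimistic algorithm under which the supplier's regret is at most $C-cT^{2/3}$, the retailer's regret is $O(T^{1/3})$, and play converges to the exact Stackelberg equilibrium. We then determine the trade-off between the two regrets, including its leading constants. It has a sharp threshold at an explicit constant $c^*$. If the retailer tolerates regret $(c^*+\varepsilon)T^{1/3}$, the supplier's regret can be negative. If he tolerates only $(c^*-\varepsilon)T^{1/3}$, her worst-case regret is $\Omega(T^{2/3})$ under every pair of strategies.

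**Keywords:** Stackelberg games, demand learning, minimax regret

## 1 Introduction

We consider two firms that must learn a market while trading with each other. The supplier moves first and sets a wholesale price. The retailer is a *price-setting Newsvendor* [Mil59, PD99], who chooses his price and his stock before demand is realized.

For a single firm, the cost of learning a linear demand curve is of order $\sqrt T$. Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) trace this cost to an *uninformative price*: sales at the optimal price do not reveal the slope of demand. Deliberate price dispersion restores learning [dBZ14, BZ15]. The cost falls when variation comes from elsewhere, such as covariates [QB16] or historical data [BSX22].

In supply chains, Cesa-Bianchi et al. (2023) and Zhao, Zhu and Haskell (2026) study a supplier facing a learning Newsvendor whose retail price is exogenous. Liu and Rong (2024), the closest work, let the retailer set this price and design learning rules for both firms. Their main theorem bounds the supplier's regret by $O(\sqrt{T\log T})$. Their retailer ignores inventory risk when pricing, so his regret bound is linear and the limiting equilibrium is approximate.

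Our improvement comes from sharing the cost of learning. Suppose the supplier varies her price by $\eta$, which costs her about $T\eta^2$. The retailer passes the variation on to the market, and his estimation loss falls to about $\eta^{-2}$. Suppose he is also optimistic by a margin $\delta$. This costs him only $T\delta^2$, but his larger orders earn the supplier about $T\delta$. Taking $\delta\asymp\eta^2\asymp T^{-1/3}$ repays the supplier in full and leaves the retailer with regret $T^{1/3}$. We make this argument rigorous and show that it cannot be improved.

### 1.1 Key Contributions

1. We prove that the exact game has a unique, nondegenerate Stackelberg equilibrium (Theorem 1).
2. We reduce the leader's regret from $O(\sqrt{T\log T})$ to $C-cT^{2/3}$ and, simultaneously, the follower's from $O(T)$ to $O(T^{1/3})$. Play converges to the exact equilibrium (Theorems 2, 3 and 6).
3. We find the frontier between the two regrets with its leading constants. The lower bound covers centrally coordinated firms (Theorem 4 and Corollary 3.1).
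4. We obtain optimal rates for a second leader regret, which gives no credit for the follower's optimism (Theorems 3 and 5).

## 2 Model Formulation

**Definitions:** The leader A (she) chooses a wholesale price $a$. The follower B (he) then chooses a retail price $p$ and an order $b$. She earns $ab$, and his expected reward under the demand parameter $\theta$ is $\mathcal G_\theta(a,p,b)$. The letters $c,C$ denote positive constants independent of $T$ and of the true $\theta$.

### 2.1 Repeated Stackelberg Games

**Best Response:** Let $\mathfrak B_\theta(a)=(p_\theta(a),b_\theta(a))$ maximize $\mathcal G_\theta(a,\cdot,\cdot)$. The Stackelberg value is $V=V(\theta)=\max_a a\,b_\theta(a)$, and the equilibrium is $(a^*,p^*,b^*)$.

**Contextual Regret (Follower) and Stackelberg Regret (Leader):** Following [LR24], set

$$\ell_B=\mathcal G_\theta(a,\mathfrak B_\theta(a))-\mathcal G_\theta(a,p,b),\qquad \ell_A=V-ab .$$

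The regrets $R_B^T$ and $R_A^T$ are the expected sums of these losses over $T$ rounds. Since $\ell_A$ uses the order actually placed, $R_A^T$ can be negative.

**Price Regret (Leader):** Let $S_A^T$ be the expected sum of $s(a)=V-a\,b_\theta(a)\ge0$. It judges the leader's prices against a fully informed follower. The proof in [LR24] passes through a quantity of this kind, and [LRCE25] adopt it as their definition of Stackelberg regret.

### 2.2 Literature Review on Learning in Stackelberg Games

| Source | $R_A^T$ | $R_B^T$ | $S_A^T$ |
|---|---|---|---|
| [LR24], Thms. 4 and 5 | $O(\sqrt{T\log T})$ | $O(T)$ | not stated separately |
| Algorithm 1, $\beta=1/3$ | $\le C-cT^{2/3}$ | $O(T^{1/3})$ | $O(T^{2/3})$ |
| Algorithm 1, $\beta=1/2$ | $\le C-cT^{3/4}$ | $O(\sqrt T)$ | $O(\sqrt T)$ |
| Algorithm 1, $\beta=1$ | $\le C-cT$ | $O(T)$ | $O(\log T)$ |

*Table 1: Guarantees in the Newsvendor pricing game. In the last three rows, both leader rates are optimal given the follower's rate.*

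We know of no stronger earlier guarantee for this game than that of [LR24]. With an exogenous retail price and nonparametric demand, [CCO+23] bound the supplier's regret by $O(T^{2/3}\sqrt{\log T})$. Donahue et al. (2024) study both players' regrets in finite games, where the exact Stackelberg benchmarks are unattainable in the worst case. Single-agent frontiers between regret and estimation error appear in [SW23].

We do not rely on the results of [LR24]. The proof of their Lemma 3.1 assumes that the least eigenvalue of the design matrix grows linearly. This fails when retail prices converge, because the regressors become collinear.

### 2.3 The Newsvendor Pricing Game

#### 2.3.1 Rules of the Game

In round $t$:

1. The leader posts $a_t\in(0,\bar p]$.
2. The follower chooses $p_t\in[0,\bar p]$ and $b_t\ge0$.
3. Demand is $d_t=\Gamma_\theta(p_t)+\sigma Z_t$, where $\Gamma_\theta(p)=\max\{0,\theta_0-\theta_1p\}$ and the $Z_t$ are independent standard normals.
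4. The leader earns $a_tb_t$ and the follower earns $p_t\min\{d_t,b_t\}-a_tb_t$.

#### 2.3.2 Economic Game Assumptions

1. As in [LR24], both firms observe all actions and demands, and the noise law is available to the algorithm.
2. The unknown $\theta$ lies in a known compact box $\Theta$ with nonempty interior, contained in $\mathcal O=\{\theta:\theta_0>2.3\sigma,\ \theta_1>\theta_0/\bar p\}$.

The condition $\theta_0>2.3\sigma$ is ours. It asks that demand at price zero be negative with probability below roughly 1%. Every experiment in [LR24] that reports $\sigma$ satisfies it.

#### 2.3.3 Economic Theory

Let $\phi,\Phi$ be the standard normal density and distribution function.

**Theorem 1. Structure of the Equilibrium:** *Let $\theta\in\mathcal O$.*

*(i) There is a threshold $a_0<\theta_0/\theta_1$ above which the unique best response is $(0,0)$. For $a<a_0$ the best response is unique and real-analytic in $(\theta,a)$, with $a<p_\theta(a)<\theta_0/\theta_1$, $b_\theta(a)>0$ and $\partial_{\theta_0}b_\theta(a)>0$.*

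*(ii) The function $a\,b_\theta(a)$ is unimodal. Its maximizer $a^*<a_0$ is unique and analytic in $\theta$, and its second derivative there is negative. Moreover $\partial_ap_\theta(a^*)>0$.* (Proof in Appendix A.1.)

**Sketch of Proof:** We parametrize best responses by the safety stock, as in [PD99]. We then show that the elasticity of orders is monotone, an approach used at a fixed retail price in [LP01]. The main auxiliary quantity is the lost-sales elasticity of [KP11].

**Lemma 2.1. Cost of Moving the Retail Price:** *If $(p,b)$ is a best response to $a$, then $V-ab\ge V(1-p/p^*)^2$. Equality holds at $(p,b)=(0,0)$.* (Proof in Appendix A.2.)

The analysis in [LR24] replaces the best response by a rule based on the riskless price. The next lemma shows that our upper bounds on $R_A^T$ also hold against that benchmark.

**Lemma 2.2. The Riskless Benchmark:** *For $0<a<\theta_0/\theta_1$, let $\tilde p=(\theta_0/\theta_1+a)/2$ and $\tilde b=\Gamma_\theta(\tilde p)+\sigma\Phi^{-1}(1-a/\tilde p)$. Then $a\tilde b\le V$.* (Proof in Appendix A.3.)

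## 3 Online Learning Algorithms

A *calibration pair* consists of two rounds with $a=\bar p$ and $b=0$, at the retail prices $0$ and $\min_\Theta\theta_0/\theta_1$. The *pilot estimate* fits a line through the two average calibration demands and projects its parameters onto $\Theta$. Its purpose is to keep later prices in the region where demand is linear.

### 3.1 Optimistic Learning with Shared Exploration

**Algorithm 1.** Fix $\beta\in(0,1]$ and constants $r,n_c,\kappa$. Let $\tilde\theta_0\in\Theta$ be arbitrary, and set

$$\alpha=\min\{\beta,1-\beta\},\quad N_k=2^k,\quad \eta_k=rN_k^{-\alpha/2},\quad \delta_k=\min\{r,\kappa N_k^{-(1-\beta)/2}\}.$$

In epoch $k=1,2,\dots$:

1. Play $n_c$ calibration pairs. Compute the pilot $\check\theta_k$ from all calibration data so far.
2. Let $\hat\theta_k$ be the projection of $\tilde\theta_{k-1}$ onto $\{\vartheta\in\Theta:\|\vartheta-\check\theta_k\|\le r\}$. The optimistic parameter is $\bar\theta_k=\hat\theta_k+(\delta_k,0)$.
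3. For $N_k$ rounds, the leader posts $a=a^*(\hat\theta_k)$ and the follower plays $\mathfrak B_{\bar\theta_k}(a)$.
4. Play $N_k$ further rounds as follows.
   - If $\beta\le1/2$, the leader posts $a-\eta_k$ and the follower plays $\mathfrak B_{\bar\theta_k}(a-\eta_k)$.
   - If $\beta>1/2$, repeat Step 3 with the retail price lowered by $\eta_k$ and the order unchanged.
5. Let $\tilde\theta_k$ be the parameters of the line through the two points (retail price, average demand) from Steps 3 and 4.

Each firm can run its part from the public history, without knowing $T$. For $\beta\le1/2$, outside calibration, the follower is myopic and best responds exactly to an optimistic demand curve. We choose $r$ small, then $n_c$ and $\kappa$ large, depending only on $\Theta,\sigma,\bar p$.

**Lemma 3.1. Estimation Error:** *$\mathbb E\|\hat\theta_k-\theta\|^2\le CN_k^{-(1-\alpha)}$, with $C$ independent of $\kappa$.* (Proof in Appendix B.1.)

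### 3.2 Analysis from the Follower's Perspective

**Theorem 2. Follower Regret:** *Under Algorithm 1, $R_B^T\le CT^\beta$ for all $T$ and $\theta\in\Theta$.* (Proof in Appendix C.1.)

### 3.3 Stackelberg Regret

**Theorem 3. Stackelberg Regret:** *Under Algorithm 1, for all $T$ and $\theta\in\Theta$,*

$$R_A^T\le\begin{cases}CT^{1-\beta},&\beta<1/3,\\ C-cT^{(1+\beta)/2},&\beta\ge1/3,\end{cases}\qquad\quad S_A^T\le C\,(T^{1-\beta}+\log T).$$

(Proof in Appendix C.1.)

**Sketch of Proof:** The losses $\ell_B$ and $s$ are quadratic in the deviations from optimal play. The leader's gain from optimism is linear in $\delta_k$. It covers her estimation loss, and for $\beta\ge1/3$ it also covers her exploration cost.

### 3.4 The Exact Regret Frontier

Let $\gamma=1-a^*/p^*$ be the critical fractile at equilibrium, and define

$$H=2\theta_1-\frac{\sigma(1-\gamma)^2}{p^*\,\phi(\Phi^{-1}(\gamma))}>0,\qquad K=\frac{V\sigma^2\gamma^2}{2H}.$$

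The frontier is the following curve, parametrized by $\lambda>0$:

$$\rho_B=\sqrt{KT\lambda}+\tfrac12VT\lambda^2,\qquad \rho_A=\sqrt{KT/\lambda}-VT\lambda .$$

To attain it, the firms explore where Lemma 2.1 is tight, and the follower acts as though the wholesale price were slightly lower.

**Algorithm 2.** Given $T$ and $\lambda$:

1. Play $n_0=\lceil(\lambda T)^{1/4}(\log T)^{1/2}\rceil$ calibration pairs and compute the pilot $\check\theta$. Set $r=(\log T/n_0)^{1/4}$ and $\hat\theta_1=\check\theta$.
2. Play $(a,p,b)=(\bar p,0,0)$ for $n=\lceil\sqrt{K(\check\theta)T/\lambda}\,/\,V(\check\theta)\rceil$ rounds. Let $\bar d_0$ be the average demand.
3. In epoch $k=1,2,\dots$, play $a=a^*(\hat\theta_k)$ and $(p_k,b_k)=\mathfrak B_{\hat\theta_k}((1-\lambda)a)$ for $N_k=2^k$ rounds, with average demand $\bar d_k$. Fit the line through $(0,\bar d_0)$ and $(p_k,\bar d_k)$. Project its parameters onto the ball of radius $2r$ about $\check\theta$ to obtain $\hat\theta_{k+1}$.

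In the lower bounds, a *joint strategy* is any randomized rule that selects $(a_t,p_t,b_t)$ from the history and has finite follower regret. It may depend on $T$.

**Theorem 4. Exact Frontier:**

*(a) Suppose $\lambda\to0$ and $\lambda T/\log^2T\to\infty$. Then Algorithm 2 satisfies, uniformly on $\Theta$,*

$$R_B^T=(1+o(1))\rho_B,\qquad R_A^T=\rho_A+o(\rho_B/\lambda).$$

*(b) Let $\theta^\circ$ be interior to $\Theta$, let $U\subseteq\Theta$ be a neighbourhood of it, and let $\varepsilon>0$. There are $\lambda_0,C>0$ such that, for every joint strategy, every $T$ and every $\lambda\in(0,\lambda_0]$,*

$$\sup_{\theta\in U}\big(R_B^T+\lambda R_A^T\big)\ \ge\ (1-\varepsilon)\rho_B+\lambda\rho_A-C,$$

*where $\rho_A,\rho_B$ are evaluated at $\theta^\circ$.* (Proof in Appendices C.2 and C.3.)

The scale $\rho_B/\lambda$ is that of the larger term in $\rho_A$. Thus neither regret in (a) can be lowered to first order, throughout a neighbourhood, without raising the other.

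**Sketch of Proof:** An exact identity expresses $\ell_B+\lambda\ell_A$ through the follower's loss at the wholesale price $(1-\lambda)a$. The van Trees inequality bounds that loss below in terms of the dispersion of retail prices. Lemma 2.1 then charges this dispersion to the leader.

**Corollary 3.1. Sharp Threshold and Optimal Rates:** *Let $c^*=\max_\Theta\frac32(K^2/V)^{1/3}$ and $\varepsilon>0$. For large $T$, with suprema taken over $\Theta$:*

*(i) Some joint strategy has $\sup R_B^T\le(c^*+\varepsilon)T^{1/3}$ and $\sup R_A^T\le-cT^{2/3}$.*

*(ii) Every joint strategy with $\sup R_B^T\le(c^*-\varepsilon)T^{1/3}$ has $\sup R_A^T\ge cT^{2/3}$.*

*(iii) If $\sup R_B^T=O(T^\beta)$, then $\sup R_A^T\ge cT^{1-\beta}$ for $0<\beta<1/3$, and $\sup R_A^T\ge-CT^{(1+\beta)/2}$ for $1/3\le\beta\le1$.* (Proof in Appendix C.4.)

In particular, any algorithm that meets the leader guarantee of [LR24] has worst-case follower regret at least $(c^*-o(1))T^{1/3}$.

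**Theorem 5. Optimality of the Price Regret:** *For large $T$, every joint strategy satisfies*

$$\sup_\Theta S_A^T\ge c\Big(\frac{T}{1+\sup_\Theta R_B^T}+\log T\Big).$$

(Proof in Appendix C.5.)

### 3.5 Convergence to Stackelberg Equilibrium

**Theorem 6. Exact Convergence:** *Run Algorithm 1 with $\beta<1$. Outside the calibration rounds, of which there are $O(\log T)$ up to time $T$, the profile $(a_t,p_t,b_t)$ converges almost surely to $(a^*,p^*,b^*)$, with mean squared error $O(t^{-\alpha})$.* (Proof in Appendix D.)

## 4 Conclusion

When the supplier explores and the retailer is optimistic, both regrets fall below the single-firm rate $\sqrt T$. The smallest retailer regret compatible with nonpositive supplier regret is $(c^*+o(1))T^{1/3}$.

As in [LR24], both learning rules are prescribed, and we do not claim that they form an equilibrium of the repeated game. The value of $c^*$ also relies on demand being observed when nothing is stocked. The frontier under censored demand remains open.

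## A Economic Theory

Write $\bar\Phi=1-\Phi$, $I(z)=\int_{-\infty}^z\Phi=\phi+z\Phi$, and $\Psi(z)=I-z=\mathbb E(Z-z)^+$. We use three Gaussian facts.

**(G1)** $\bar\Phi\Phi^2<2\phi I$. We have $\Phi^2=2\int_{-\infty}^z\Phi\phi\le2I\max_{u\le z}\phi(u)$, which settles $z\le0$. For $z>0$, use also $\bar\Phi(z)<\phi(z)/\phi(0)$.

**(G2)** $\phi I<\Phi^2$. The ratio $\Phi/\phi$ has derivative $I/\phi>0$, so $I=\int_{-\infty}^z(\Phi/\phi)\phi<\Phi^2/\phi$.

**(G3)** $\phi/(1-\Phi^2)$ has positive derivative. The derivative has the sign of $f=2\Phi\phi-z(1-\Phi^2)$. Since $2z\phi\le2\phi(1)<1/2$, we have $f''=2\phi(\Phi-2z\phi)>0$. A strictly convex function with limit $0$ at $+\infty$ is positive.

### A.1 Proof of Theorem 1

Normalize by $m=\theta_0/\sigma>2.3$, $A=\theta_1a/\sigma$, $P=\theta_1p/\sigma$ and $B=b/\sigma$. Rewards are measured in units of $\sigma^2/\theta_1$.

**Critical points.** A best response exists because the reward tends to $-\infty$ as $B\to\infty$. The action $(0,0)$ earns zero. Any other action with nonnegative reward has $B>0$ and $A<P<m$. There, with $z=B-(m-P)$, the reward is

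$$(P-A)(m-P)-P\Psi(z)-Az .$$

The first-order conditions give

$$P=\frac{m-\Psi}{1+\Phi},\qquad A=P\bar\Phi,\qquad B=m-P+z=P\Phi+I. \tag{A.1}$$

The resulting reward is $P(P\Phi-\bar\Phi B)=P(P\Phi^2-\bar\Phi I)$.

**Participation.** The point (A.1) has $P>0$ and nonnegative reward exactly when $P\Phi^2\ge\bar\Phi I$, that is, when $m\ge M(z):=\Psi+(\Phi^{-2}-1)I$. Such a point is feasible. By (G1),

$$M'=(\bar\Phi\Phi^2-2\phi I)/\Phi^3<0,$$

and $M$ falls from $\infty$ to $0$. The condition is therefore $z\ge z_0:=M^{-1}(m)$. Since $M(0)=4\phi(0)<m$, we have $z_0<0$. From now on $z\ge z_0$, so that $\bar\Phi B\le P\Phi$.

Put $h=P\phi/\bar\Phi=(m-\Psi)\phi/(1-\Phi^2)$. By (G3), $h'>0$. By (G1), $h\ge\phi I/\Phi^2>\bar\Phi/2$. Differentiating (A.1) gives

$$P'=\frac{\bar\Phi(1-h)}{1+\Phi},\quad B'=1-P'=\frac{2\Phi+h\bar\Phi}{1+\Phi},\quad \frac{A'}{A}=-\frac{qB'}{P},\quad q:=\frac{2h-\bar\Phi}{2\Phi+h\bar\Phi}>0. \tag{A.2}$$

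Hence $A'<0$, and $A$ falls from $A(z_0)$ to $0$. Each $A<A(z_0)$ has exactly one critical point with nonnegative reward. That reward is positive, and the point is analytic in $(m,A)$. For $A>A(z_0)$ there is no such point. This defines $a_0$.

**The leader's problem.** Let $W=AB$. By (A.2),

$$(\log W)'=(P/B-q)\,B'/P. \tag{A.3}$$

View $q$ as a function of $(h,\Phi)$. Its partial derivatives are $(1+\Phi)^2$ and $2(h-1)^2$, each divided by $(2\Phi+h\bar\Phi)^2$. Thus $q'>0$. Also $(P/B)'<0$, because

$$(1+\Phi)(B'P-P'B)\ge2\Phi P-\bar\Phi B>0 .$$

The identity $(1-q)B'=1-h$ shows that $q-1$ and $h-1$ have the same sign.

At $z_0$ we have $P/B=\bar\Phi/\Phi>1$, and $h=\phi I/\Phi^2<1$ by (G2). So $W'(z_0)>0$, while $W\to0$ as $z\to\infty$. Consequently $W$ has exactly one critical point $z^*>z_0$. It is the maximizer, and $W''(z^*)<0$. The tie at $a_0$ is irrelevant, and the implicit function theorem gives analyticity.

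At $z=0$,

$$h=\tfrac43\phi(0)(m-\phi(0))>1.01,\qquad B/P=\tfrac12+\frac{3\phi(0)}{2(m-\phi(0))}<0.82 .$$

Thus the increasing function $q$ and the decreasing function $P/B$ both exceed $1$ at $z=0$. Their common value at $z^*$ must then exceed $1$:

$$q^*=P^*/B^*>1. \tag{A.4}$$

So $h(z^*)>1$ and $dP/dA=P'/A'>0$ at $z^*$. This proves (ii).

**Local formulas.** Let $g_\theta(a,p)=\max_b\mathcal G_\theta(a,p,b)$. Near a best response with $a<a_0$, the maximum is attained at $z=\Phi^{-1}(1-a/p)$, and

$$\partial_pg=\theta_0-2\theta_1p+\theta_1a-\sigma\Psi(z).$$

At the best response, $-\partial_p^2g=\theta_1(2-\bar\Phi/h)>0$. At equilibrium this equals $H$. Implicit differentiation gives $\partial_{\theta_0}p_\theta(a)>0$. Since $b=\theta_1(p-a)+\sigma I(z)$ increases with $p$, also $\partial_{\theta_0}b_\theta(a)>0$. ∎

For later use, define

$$v=(p^*,1),\qquad \chi=V/p^{*2},\qquad \nu=(p^*-a^*)^2/(2H),$$

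so that $K=\sigma^2\chi\nu$. Let $\partial_v$ denote the derivative in $\theta$ along $v$. The formula for $\partial_pg$ and the leader's first-order condition give, at $a=a^*$,

$$\partial_vp_\theta(a)=-(p^*-a^*)/H,\qquad -a^2\,\partial_ab_\theta(a)=V. \tag{A.5}$$

### A.2 Proof of Lemma 2.1

The case $(0,0)$ is immediate. On the curve (A.1), put $x=P/P^*$. We must show that $W\le W(z^*)\,x(2-x)$. Where $x<2$, let

$$\Xi=\log\frac{W}{x(2-x)},\qquad \omega=1-\frac{x}{2-x}.$$

By (A.3), $P\Xi'=(P/B-q)B'-\omega P'$. Define $z_1\in(z_0,z^*)$ by $h(z_1)=1$. We use $B+P=m+z$ and (A.4) in three ranges.

- **$z\ge z^*$.** Here $x\le1$ and $B\ge B^*+P^*(1-x)\ge B^*(2-x)$. Since $q\ge q^*$, we get $P/B-q\le-q^*\omega\le-\omega$. Hence $P\Xi'\le-\omega(B'+P')=-\omega\le0$.
- **$z_1\le z\le z^*$.** Here $x\ge1$ and $0<B\le B^*-P^*(x-1)\le B^*(2-x)$, so $x<2$. Since $q\le q^*$, we get $P/B-q\ge-q^*\omega\ge-\omega$. Hence $P\Xi'\ge-\omega\ge0$.
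- **$z_0\le z\le z_1$.** Here $P'\ge0$, so $x\le x(z_1)<2$. Using $P/B>1$ and $\omega\le1$, we get $P\Xi'\ge(1-q)B'-P'=(1-h)-P'\ge0$.

Thus $\Xi$ is largest at $z^*$. ∎

### A.3 Proof of Lemma 2.2

In normalized units, the riskless rule traces the curve $\tilde P=m/(1+\Phi)$, $\tilde A=\tilde P\bar\Phi$ for $z\in\mathbb R$. The leader earns $\tilde W=\bar\Phi\tilde P(m+z-\tilde P)$.

- **$z\ge0.2$.** Here $\tilde A<0.267m<(m-\phi(0))/3=A(0)$. So the exact response to $\tilde A$ has $h>1$, and its price $(m+\tilde A-\Psi)/2$ is below $\tilde P$. At a fixed wholesale price, the critical-fractile order has derivative $-1+\bar\Phi/(P\phi)$ in $P$. This is negative at the exact price and decreases with $P$. Hence the riskless rule orders less.
- **$z_0\le z\le0.2$.** Here $B/P\le(B/P)(0.2)<0.58+0.51/1.26<1$. So $(m+z)/2<P\le\tilde P$, which gives $\tilde W(z)\le W(z)$.
- **$z<z_0$.** The derivative $\tilde W'$ has the sign of $\tilde P\phi(1-3\Phi)-2z\phi+1-\Phi^2$, which is positive if $\Phi\le1/3$. Otherwise $1/3<\Phi<1/2$ and $m<M(\Phi^{-1}(1/3))<2.5$. The first term then exceeds $-0.38$, while $1-\Phi^2>0.75$. So $\tilde W(z)\le\tilde W(z_0)\le W(z_0)$. ∎

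### A.4 Sensitivity of the Wholesale Price

**Lemma A.1.** *Some interior point of $\Theta$ has $\partial_va^*\ne0$.*

*Proof.* Since $a^*=\sigma A^*(m)/\theta_1$, we have $\theta_1\partial_v\log a^*=P^*(m)(\log A^*)'(m)-1$. This is analytic on $m>2.3$, so it suffices to show that it is not identically zero.

At $z^*$, $\bar\Phi/\Phi\le P/B=q<2/\bar\Phi$. This forces $\Phi>1/4$, and hence $P^*<4m/5$. If $(\log A^*)'=1/P^*$ held identically, $A^*$ would grow at least as fast as $m^{5/4}$. That contradicts $A^*<m$. ∎

## B Online Learning Theory

By Theorem 1 and compactness, there is $r_0>0$ such that the following hold whenever $\theta\in\Theta$, $\|\vartheta-\theta\|\le r_0$ and $|a-a^*(\theta)|\le r_0$.

- **(L1)** We have $\vartheta\in\mathcal O$, $r_0\le a<a_0(\vartheta)$ and $r_0\le p_\vartheta(a)\le\theta_0/\theta_1-r_0$.
- **(L2)** The maps $a^*(\vartheta)$ and $\mathfrak B_\vartheta(a)$ have bounded derivatives up to order three. Also $\partial_ap_\vartheta(a)\ge c$ and $\partial_{\vartheta_0}b_\vartheta(a)\ge c$.
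- **(L3)** By Taylor's theorem, $s(a)\le C(a-a^*)^2$. Likewise $\ell_B\le C\|(p,b)-\mathfrak B_\theta(a)\|^2$ for bounded $b$ and $p\le\theta_0/\theta_1$.

### B.1 Proof of Lemma 3.1

Choose $r$ so small that $\|\hat\theta_k-\theta\|\le2r$ places $\bar\theta_k$ and both wholesale prices of epoch $k$ in the range of (L1)–(L3). Applying this with $\hat\theta_k$ in place of $\theta$ shows that the algorithm is always well defined and has bounded actions.

Let $\mathcal E_k=\{\|\check\theta_k-\theta\|\le r\}$. Before projection, the pilot error is a centred Gaussian with covariance $O(1/(n_ck))$. For large $n_c$, therefore,

$$\mathbb P(\mathcal E_k^c)\le4e^{-cr^2n_ck}\le4N_k^{-2}.$$

On $\mathcal E_k$ we have $\|\hat\theta_k-\theta\|\le2r$. By (L1) and (L2), the two retail prices lie where demand is linear and differ by at least $c\eta_k$. Given the past, each average demand has centred noise of variance $\sigma^2/N_k$. Hence

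$$\mathbb E\big[\|\tilde\theta_k-\theta\|^2\mathbf 1_{\mathcal E_k}\big]\le\frac{C}{N_k\eta_k^2}\le CN_k^{-(1-\alpha)} .$$

On $\mathcal E_{k+1}$, the next projection is onto a convex set containing $\theta$, so it cannot increase the error. Outside $\mathcal E_k\cap\mathcal E_{k+1}$ the error is at most the diameter of $\Theta$. The argument used only $\delta_k\le r$, so $C$ does not depend on $\kappa$. ∎

### B.2 An Information Bound

**The van Trees inequality [GL95].** Suppose the data density is absolutely continuous in a scalar $\tau$, with centred score and Fisher information $\mathcal I(\tau)$. Let $\tau$ have an absolutely continuous prior density $\varpi$ on a compact interval, vanishing at the endpoints. Then every estimator satisfies

$$\mathbb E(\hat\tau-\tau)^2\ge\Big(\mathbb E\,\mathcal I(\tau)+\int\varpi'^2/\varpi\Big)^{-1}.$$

Its use for dynamic pricing follows [KZ14]. Fix $\theta^\circ$ with equilibrium prices $a^\circ,p^\circ$, and let

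$$\theta_\tau=\theta^\circ+\tau(p^\circ,1),\qquad \varpi(\tau)=\Delta^{-1}\cos^2\frac{\pi\tau}{2\Delta}\quad\text{on }[-\Delta,\Delta].$$

The prior information is $\pi^2/\Delta^2$. Include the strategy's random seed in the data. The map $\tau\mapsto\Gamma_{\theta_\tau}(p)$ is $|p-p^\circ|$-Lipschitz, and the score $\sigma^{-1}\sum_tZ_t\,\partial_\tau\Gamma_{\theta_\tau}(p_t)$ is a martingale. So every estimator based on the first $n$ rounds satisfies

$$\mathbb E(\hat\tau-\tau)^2\ge\frac{\sigma^2}{J_n+\pi^2\sigma^2/\Delta^2},\qquad J_n=\mathbb E\sum_{t\le n}(p_t-p^\circ)^2, \tag{B.1}$$

where expectations include the prior.

**Inversion.** Suppose $f$ is smooth with $|f'|\ge c$ on $[-\Delta,\Delta]$. Given a number $y$, let $\hat\tau$ minimize $|f(\cdot)-y|$ on this interval. By monotonicity, $|\hat\tau-\tau|\le|y-f(\tau)|/c$ for every $\tau$. We call this *inverting $f$ at $y$*.

## C Regret Bounds

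### C.1 Proofs of Theorems 2 and 3

Calibration contributes $O(\log T)$ to each regret. Every other round $t$ of epoch $k$ has $t\asymp N_k$. Write $e_k=\|\hat\theta_k-\theta\|$. On $\mathcal E_k$, (L2) and (L3) give

$$\ell_B\le C\big(e_k^2+\delta_k^2+\eta_k^2\mathbf 1_{\beta>1/2}\big),\qquad s(a_t)\le C\big(e_k^2+\eta_k^2\mathbf 1_{\beta\le1/2}\big).$$

Losses are bounded off $\mathcal E_k$, and $1-\alpha=\max\{\beta,1-\beta\}$. Lemma 3.1 therefore yields

$$\mathbb E\ell_B\le CN_k^{-(1-\beta)},\qquad \mathbb Es(a_t)\le CN_k^{-\beta}.$$

Summing over $t$ proves the bounds on $R_B^T$ and $S_A^T$.

In both Steps 3 and 4 the order is $b_{\bar\theta_k}(a_t)$. On $\mathcal E_k$, (L1) and (L2) give

$$\ell_A=s(a_t)-a_t\big(b_{\bar\theta_k}(a_t)-b_\theta(a_t)\big)\le s(a_t)+Ce_k-c_1\delta_k .$$

Hence

$$\mathbb E\ell_A\le C_1N_k^{-\beta}+C_1N_k^{-(1-\alpha)/2}-c_1\delta_k,$$

with $c_1,C_1$ independent of $\kappa$. Take $\kappa\ge(2C_1+1)/c_1$. For $\beta<1$ and all $k$ beyond a constant,

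$$\mathbb E\ell_A\le C_1N_k^{-\beta}-(C_1+1)N_k^{-(1-\beta)/2}.$$

This is always at most $C_1N_k^{-\beta}$. For $\beta\ge1/3$ it is at most $-N_k^{-(1-\beta)/2}$. For $\beta=1$, $\delta_k$ is constant and the other terms vanish, so eventually $\mathbb E\ell_A\le-c$. Summing over $t$ and absorbing the calibration cost completes the proof. ∎

### C.2 Proof of Theorem 4(a)

All estimates below are uniform on $\Theta$. The hypotheses give

$$\log T\ll n_0\ll\rho_B,\qquad r\to0,\qquad nr^2\to\infty,\qquad n=o(T).$$

The event $\|\check\theta-\theta\|>r$ has probability at most $4\exp(-c\sqrt{n_0\log T})=o(1/T)$. This event and Step 1 together contribute $o(\rho_B)$ to each regret. We condition on a pilot with $\|\check\theta-\theta\|\le r$.

Step 2 costs the follower nothing, because $(0,0)$ is his best response to $\bar p$. It costs the leader $nV=(1+o(1))\sqrt{KT/\lambda}$.

**Estimation.** Let $\xi=\bar d_0-\theta_0\sim\mathcal N(0,\sigma^2/n)$, $u=\xi v/p^*$ and $e_k=\hat\theta_k-\theta$. Always $\|e_k\|\le3r$, so $p_k=p^*+O(r+\lambda)$.

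Before projection, the next error is $(\xi,(\xi-\zeta_k)/p_k)$, where $\zeta_k$ is the average noise in epoch $k$. This differs from $u$ by at most $C(r+\lambda)|\xi|+C|\zeta_k|$. The projection is 1-Lipschitz and moves $\theta+u$ by at most $\|u\|\mathbf 1\{\|u\|>r\}$. Since $nr^2\to\infty$,

$$\big(\mathbb E\|e_k-u\|^2\big)^{1/2}\le o(n^{-1/2})+CN_k^{-1/2}. \tag{C.1}$$

**Losses.** In Step 3, both losses are smooth functions of $(e,\lambda)$, where $e=e_k$. As $\ell_B\ge0$ vanishes at the origin,

$$\ell_B=Q(e,\lambda)+O\big((\|e\|+\lambda)^3\big)$$

for a quadratic form $Q$. We need two of its values.

- At $e=0$, put $x=(1-\lambda)a^*$. The envelope theorem gives $\ell_B=\int_x^{a^*}(b_\theta(x)-b_\theta(y))\,dy$. By (A.5), $Q(0,\lambda)=V\lambda^2/2$.
- At $\lambda=0$ and $e=\tau v$, the retail price differs from the true best response by $-\tau(p^*-a^*)/H+O(\tau^2)$. The order differs from the optimal order at that price by $\tau(p^*-p)=O(\tau^2)$. So $Q(\tau v,0)=\nu\tau^2$.

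Because $\mathbb Eu=0$, it follows that $\mathbb EQ(u,\lambda)=K/(nV)+V\lambda^2/2$. For the leader, (A.5) gives

$$\ell_A=-\nabla V\cdot e-V\lambda+O(\|e\|^2+\lambda^2).$$

Put $\mu^2=1/n+\lambda^2\asymp\rho_B/T$. By (C.1) and the Cauchy–Schwarz inequality,

$$\mathbb E\ell_B=\frac K{nV}+\frac{V\lambda^2}2+o(\mu^2)+O\big(\mu N_k^{-1/2}+N_k^{-1}\big),\qquad \mathbb E\ell_A=-V\lambda+o(\mu)+O\big(N_k^{-1/2}\big).$$

Sum over the $(1-o(1))T$ rounds of Step 3. The follower's error terms total $o(\rho_B)+O(\sqrt{\rho_B}+\log T)=o(\rho_B)$. The leader's total $o(\sqrt{T\rho_B})$, which is $o(\rho_B/\lambda)$ because $\rho_B\ge VT\lambda^2/2$. ∎

### C.3 Proof of Theorem 4(b)

Use the family $\theta=\theta_\tau$ of Appendix B.2. Losses refer to $\theta_\tau$, while $V,H,K,\chi,\nu$ are evaluated at $\theta^\circ$.

**Lemma C.1.** *For $\varepsilon\in(0,1)$ there are $c_0,\lambda_0>0$ with the following property. For $\lambda\le\lambda_0$ and $\Delta^2=c_0\lambda$, there is a function $\hat\tau(a,p)$ such that, for all actions and all $|\tau|\le\Delta$,*

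$$\ell_B+\lambda\ell_A\ge(1-\varepsilon)\big[\lambda\chi(p-p^\circ)^2+\nu(\hat\tau-\tau)^2\big]-(1+\varepsilon)V\lambda^2/2 .$$

*Proof.* **Near the equilibrium.** Suppose $|a-a^\circ|$ and $|p-p^\circ|$ are at most a small $\delta$. Let $x=(1-\lambda)a$. We have $\mathcal G_\theta(x,p,b)=\mathcal G_\theta(a,p,b)+\lambda ab$, and the follower's optimal reward has derivative $-b_\theta(a)$ in $a$. Together these give the identity

$$\ell_B(a,p,b)+\lambda\ell_A=\ell_B(x,p,b)+\lambda s(a)-\int_x^a\big(b_\theta(u)-b_\theta(a)\big)\,du. \tag{C.2}$$

Let $y=p-p_\theta(x)$, and obtain $\hat\tau$ by inverting $\tau\mapsto p_{\theta_\tau}(x)$ at $p$. Fix $\varepsilon'=\varepsilon/4$. By continuity and (A.5), for small $\delta,\lambda,\Delta$,

$$\ell_B(x,p,b)\ge(1-\varepsilon')\tfrac H2y^2,\qquad \tfrac H2y^2\ge(1-\varepsilon')\nu(\hat\tau-\tau)^2,$$

and the integral in (C.2) is at most $(1+\varepsilon')V\lambda^2/2$.

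Next, $p_\theta(a)-p^*(\theta)$ differs from $p-p^\circ$ by at most $|y|+C\lambda+C\Delta$. Lemma 2.1 and the inequality $(X+Y)^2\ge(1-\varepsilon')X^2-Y^2/\varepsilon'$ give

$$s(a)\ge(1-\varepsilon')^2\chi(p-p^\circ)^2-C_\varepsilon(y^2+\lambda^2+\Delta^2).$$

Substitute these bounds into (C.2). The error $C_\varepsilon(\lambda y^2+\lambda^3+c_0\lambda^2)$ is absorbed when $\lambda_0$ and $c_0$ are small.

**Away from the equilibrium.** For all other actions set $\hat\tau=0$. We claim that there is $c_1>0$ such that, for small $\lambda$ and $|\tau|$,

$$\ell_B/\lambda+\ell_A\ge(1-\varepsilon)\chi(p-p^\circ)^2+c_1 .$$

This suffices once $\nu c_0\le c_1$.

Suppose the claim fails. Then there are $\lambda_j,\tau_j\to0$ and actions $(a_j,p_j,b_j)$ in this region for which the left side is at most $(1-\varepsilon)\chi(p_j-p^\circ)^2+o(1)$. Since $\ell_B\ge ab-C$, we have $\ell_A\ge-\ell_B-C$. So $\ell_B\to0$ and $a_jb_j$ is bounded. Along a subsequence, $(a_j,p_j,a_jb_j)\to(a,p,w)$ with

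$$V-w\le(1-\varepsilon)\chi(p-p^\circ)^2. \tag{C.3}$$

If $a>0$, then $(p,w/a)$ is a best response to $a$ under $\theta^\circ$, and the profile is not the equilibrium. Theorem 1 gives $V-w>0$ and Lemma 2.1 gives $V-w\ge\chi(p-p^\circ)^2$. Together they contradict (C.3).

If $a=0$, then $\ell_B\to0$ forces $p\Gamma_{\theta^\circ}(p)-w\ge\max_{p'}p'\Gamma_{\theta^\circ}(p')$. So $w=0$ and $p=\theta_0^\circ/(2\theta_1^\circ)$. This is the limit of (A.1) as $z\to\infty$, so the same two inequalities hold and again contradict (C.3). ∎

Shrink $\lambda_0$ so that $\theta_\tau\in U$. Sum Lemma C.1 over the rounds, average over the prior and apply (B.1). With $X=J_T+\pi^2\sigma^2/\Delta^2$,

$$\sup_U\big(R_B^T+\lambda R_A^T\big)\ge(1-\varepsilon)\Big[\lambda\chi X+\frac{T\nu\sigma^2}X\Big]-\frac{\pi^2\sigma^2\chi}{c_0}-(1+\varepsilon)\frac{VT\lambda^2}2 .$$

The bracket is at least $2\sqrt{KT\lambda}$. Since $\rho_B+\lambda\rho_A=2\sqrt{KT\lambda}-VT\lambda^2/2$, the right side is at least $(1-2\varepsilon)\rho_B+\lambda\rho_A-C$. Replacing $\varepsilon$ by $\varepsilon/2$ proves (b). ∎

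### C.4 Proof of Corollary 3.1

For $\lambda=w\,(K/(V^2T))^{1/3}$,

$$\rho_B=\big(w^{1/2}+\tfrac12w^2\big)(K^2T/V)^{1/3},\qquad \rho_A=\big(w^{-1/2}-w\big)(KVT^2)^{1/3}.$$

(i) Run Step 1 of Algorithm 2 with $\lambda=T^{-1/3}$. Then use the displayed $\lambda$, with $w$ slightly above $1$ and $K,V$ evaluated at the pilot. Appendix C.2 argues conditionally on the pilot, so it applies unchanged.

(ii) Choose an interior $\theta^\circ$ with $\frac32(K^2/V)^{1/3}>c^*-\varepsilon/2$, and take $w=1$. Theorem 4(b), with a small enough tolerance, gives $\lambda\sup R_A^T\ge\varepsilon T^{1/3}/4$ for large $T$.

(iii) Theorem 4(b) with tolerance $1$ gives

$$\lambda\sup R_A^T\ge\sqrt{KT\lambda}-VT\lambda^2-C_2T^\beta .$$

For $\beta<1/3$, take $\lambda=4C_2^2T^{2\beta-1}/K$, so that $T\lambda^2=o(T^\beta)$. For $\beta\ge1/3$, take $\lambda=\lambda_0T^{(\beta-1)/2}$. ∎

### C.5 Proof of Theorem 5

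Take $\theta^\circ$ from Lemma A.1. For small $\delta$ and $|\tau|$ we have two bounds.

- For all $a$, $s(a)\ge c(a-a^*(\theta_\tau))^2$. This follows from unimodality and the negative second derivative at $a^*$.
- If $|a-a^\circ|\le\delta$, then $\ell_B\ge c(p-p_{\theta_\tau}(a))^2$. This follows from uniqueness of the best response, $H>0$ and compactness.

For small $\Delta$, the first bound gives $s(a)\ge c$ whenever $|a-a^\circ|>\delta$. Hence every action satisfies

$$(p-p^\circ)^2\le C(s(a)+\ell_B+\Delta^2).$$

Obtain $\hat\tau_A$ by inverting $\tau\mapsto a^*(\theta_\tau)$ at $a$. Obtain $\hat\tau_B$ by inverting $\tau\mapsto p_{\theta_\tau}(a)$ at $p$ when $|a-a^\circ|\le\delta$, and set it to $0$ otherwise. Then

$$(\hat\tau_A-\tau)^2\le Cs(a),\qquad(\hat\tau_B-\tau)^2\le C\big(\ell_B+\Delta^2s(a)\big).$$

Let $S=\sup S_A^T$ and $R=\sup R_B^T$. With $\Delta$ fixed and $J_{t-1}\le t\bar p^2$, (B.1) gives $\mathbb Es(a_t)\ge c/t$. So $S\ge c\log T$.

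For the other term we may assume $R<\infty$. Put $D=S+R+\sqrt T$ and $\Delta^2=1/D$. Then $J_T\le C(S+R+T/D)\le CD$, and (B.1) yields

$$S\ge c_2T/D,\qquad R+S/D\ge c_2T/D .$$

If $S\ge c_2T/2$, the claim holds. Otherwise $\min\{S,R\}\ge c_2T/(2D)$. This forces $\max\{S,R\}\ge c\sqrt T$, so $D\le C\max\{S,R\}$. Therefore $SR\ge cT$. ∎

## D Equilibrium Proofs

### D.1 Proof of Theorem 6

On $\mathcal E_k$, (L2) shows that every profile played in Steps 3 and 4 lies within $C(\|\hat\theta_k-\theta\|+\delta_k+\eta_k)$ of the equilibrium. By Lemma 3.1 and the bound on $\mathbb P(\mathcal E_k^c)$, the larger of the two squared distances in epoch $k$ has expectation $O(N_k^{-\alpha})$. Since $N_k\asymp t$, this is the stated rate. For $\beta<1$ we have $\alpha>0$, so these expectations are summable in $k$. The distances therefore tend to zero almost surely. ∎
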